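# SAHR: sharp Survival sensitivity analysis when δ is only an Average Hazard Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Tipping point analyses of censored survival data multiply the hazard of each dropout by a constant $\delta$. This presumes proportional hazards for the effect of dropout, even when the estimand was chosen to avoid that assumption for the effect of treatment. We ask what can be concluded when $\delta$ bounds only the average hazard ratio that a covariate-stratified Cox model would report if all dropouts were traced. We assume positive, bounded on-study hazards and no administrative censoring before the horizon. The limiting partial likelihood score turns out to be a decreasing functional of the unobserved survival curve, and it is convex when $\delta\ge1/2$. For such $\delta$ we obtain sharp bounds, with an explicit least favorable imputation, for survival at the horizon and for weighted restricted mean survival times (RMSTs). A constant multiplier is never least favorable for these estimands. For the RMST, the usual analysis at $3\delta-2$ covers every average hazard ratio up to $\delta>1$, provided that there are no covariates, the event hazard is constant, the dropout hazard is nonincreasing and below an explicit limit, and dropout is never protective. The factor 3 is optimal, and no finite factor serves all increasing event hazards. For weighted RMSTs with finitely many strata and a nontrivial bound, a tuning-free estimator of the bound is asymptotically normal, and the wild bootstrap estimates its variance consistently.

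## 1 Introduction

Clinical trials with a survival endpoint usually lose some subjects to premature dropout. The primary analysis assumes censoring at random (CAR), which the data cannot verify, and a sensitivity analysis then examines departures from it. In the $\delta$-adjusted model (Jackson et al., 2014; Lipkovich et al., 2016), the hazard of a subject is multiplied by $\delta$ from the time of dropout. The value of $\delta$ at which the conclusion changes is the tipping point. Oodally et al. (2025) review current practice.

Yang et al. (2020) developed inference for this model in their SMIM framework. They decline to summarize the treatment effect by a hazard ratio, because without proportional hazards a Cox coefficient is merely an average over time (Hernán, 2010). They use the restricted mean survival time (RMST) and related estimands instead. They also observe that the $\delta$-adjusted model is a Cox model with dropout as a time-dependent covariate. Taken together, these two points raise a question. The effect of dropout has no more reason to be proportional than the effect of treatment, and a study that traces dropouts will typically report one Cox coefficient. *If $\delta$ bounds only that coefficient, how low can the RMST be?*

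Existing bounds use other information. Peterson (1976) makes no assumption after dropout. Slud and Rubinstein (1983), the closest earlier work, let the post-dropout hazard ratio vary but bound it at every time, so that constant ratios give the extreme curves. Wang et al. (2025) bound survival time after dropout. The limit of a misspecified Cox estimator is well understood as a function of the true hazards (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989; Xu and O'Quigley, 2000), and our question is the inverse one. Replacing a uniform bound by an average has precedents for unmeasured confounding (Zhang and Zhao, 2022; Huang and Pimentel, 2025). The difficulty here is that the Cox average is defined implicitly, with weights that depend on the unobserved risk set. To our knowledge, the resulting bounds have not been derived.

In this article, we solve the problem and call the resulting analysis SAHR. The key step is an identity that removes the unobserved hazard from the limiting score and leaves a convex functional of the survival curve. The sharp bound then follows by the level-set method of isotonic regression (Barlow et al., 1972). We determine when the usual analysis attains this bound and quantify the gap when it does not. We also provide wild bootstrap inference.

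Section 2 gives the setup. Section 3 derives the bounds and compares them with the $\delta$-adjusted model. Section 4 treats inference, Section 5 gives an illustration, and Section 6 concludes. All proofs are in the Supporting Information.

## 2 Setup

### 2.1 Notation and estimands

We consider one treatment group at a time. Let $X$ be baseline covariates, $T$ the event time, $C$ the dropout time and $\tau$ a fixed horizon. Administrative censoring occurs only after $\tau$, as in the application and simulations of Yang et al. (2020). We observe $O=(X,U,I,R)$, where
$$U=T\wedge C\wedge\tau,\qquad I=\mathbf 1(T\le C,\ T<\tau),\qquad R=\mathbf 1(C<T,\ C<\tau).$$

**Assumption 1 (Positivity).** Given $X$, the cause-specific hazards $\lambda(t)$ of the event and $\gamma(t)$ of dropout exist on $[0,\tau]$, are positive for $t>0$, and are bounded by a constant free of $X$.

All curves are conditional on $X$, which we suppress, and $\mathbb E$ applied to a curve averages over $X$. Let $\Lambda$ and $\Gamma$ be the cumulative hazards. The observed data identify the probability of being on study, $y(t)=e^{-\Lambda(t)-\Gamma(t)}$, and the probability of having dropped out, $Q(t)=\int_0^t y\,d\Gamma$. The law $H$ of $U$ has density $y(\lambda+\gamma)$ on $[0,\tau)$ and an atom $y(\tau)$ at $\tau$.

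The data do not identify $F(t)=\mathbb P(R=1,T\le t\mid X)$. A *completion* is a law of $(X,T,C)$ that reproduces the law of $O$ and makes $F$ absolutely continuous on $[0,\tau]$. Its survival curve is
$$S(t)=y(t)+p(t),\qquad p(t)=Q(t)-F(t),$$
where $p(t)$ is the probability of having dropped out and being event-free at $t$. The estimand is
$$\mu=\mathbb E\int_{[0,\tau]}S\,d\psi ,$$
where the nonzero measure $\psi$ has a bounded density $\omega\ge0$ on $[0,\tau)$ and mass $\omega_\tau\ge0$ at $\tau$.

**Example 1 (Estimands).** Survival at $\tau$ has $\omega=0$ and $\omega_\tau=1$. A weighted RMST has $\omega_\tau=0$, and the ordinary RMST also has $\omega=1$.

### 2.2 The δ-adjusted model and the average hazard ratio

The adjusted model with constant multiplier $b\ge0$ sets $dF=b\,p\,d\Lambda$. It gives
$$p^b(t)=\int_0^te^{-b\{\Lambda(t)-\Lambda(u)\}}dQ(u),\qquad \mu^b=\mathbb E\int(y+p^b)\,d\psi .$$
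CAR corresponds to $b=1$. As $b$ grows, $\mu^b$ decreases strictly and continuously to the assumption-free bound $\mu^\infty=\mathbb E\int y\,d\psi$.

Now take any completion. Suppose that dropouts were followed to $\tau$ and a Cox model were fitted, stratified by $X$, with the covariate $\mathbf 1(C<t)$. At hazard ratio $\delta>0$ the population score is
$$\Psi_\delta=\mathbb E\int_0^\tau\{\pi\,dF-(1-\pi)\,y\,d\Lambda\}=\mathbb E\int_0^\tau\pi\,(dF-\delta p\,d\Lambda),\qquad \pi=\frac{y}{y+\delta p}.\tag{1}$$
The score is continuous and decreasing in $\delta$. We define the *average hazard ratio* as $\delta_{\rm Cox}=\inf\{\delta>0:\Psi_\delta\le0\}$, so that $\delta_{\rm Cox}\le\delta$ if and only if $\Psi_\delta\le0$. With finitely many strata, this is the usual limit of the partial likelihood estimator. For any $X$, the adjusted model with multiplier $b$ has $\delta_{\rm Cox}=b$.

### 2.3 Outline of the proposed framework

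Fix $\delta\ge1/2$ and $0\le\kappa<\delta$. We replace the adjusted model by the following condition.

**Assumption 2 (Average hazard ratio model).** The true law is a completion with $\delta_{\rm Cox}\le\delta$ and $dF\ge\kappa\,p\,d\Lambda$.

The floor $\kappa$ is optional. The choice $\kappa=0$ imposes nothing, and $\kappa=1$ says that dropouts as a group never have a lower hazard than subjects on study. The post-dropout hazard may depend on study time, time since dropout and unmeasured variables.

Let $L(\delta)$ be the infimum of $\mu$ over the completions that satisfy Assumption 2. SAHR reports $L(\delta)$ in place of $\mu^\delta$. We show that $L(\delta)$ is obtained by imputing with multiplier $\kappa$ and then truncating each imputed time at a deadline.

## 3 Sharp bounds and the δ-adjusted model

### 3.1 A convex representation of the score

Expression (1) involves the unknown curve $p$ together with its derivative. The derivative can be eliminated. For $p\ge0$ and $\pi=y(t)/\{y(t)+\delta p\}$, define
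$$\varphi(t,p)=\frac1\delta\Big[\log\pi+\mathbf 1(t<\tau)\{1+(\delta-1)\pi\}\Big],$$
$$k(t,p)=-\frac{\partial\varphi}{\partial p}=\frac{\pi}{y(t)}\{1+\mathbf 1(t<\tau)(\delta-1)\pi\}.$$

**Theorem 1.** *Under Assumption 1, for every completion and every $\delta>0$,*
$$\Psi_\delta=\mathbb E\,\varphi\{U,p(U)\}-\mathbb P(I=1).\tag{2}$$
*The function $\varphi(t,\cdot)$ is strictly decreasing, and it is strictly convex if $\delta\ge1/2$.*

Thus, for a given observed law, raising the survival curve cannot raise $\delta_{\rm Cox}$, however the hazards cross. Moreover, for $\delta\ge1/2$ the survival curves with $\delta_{\rm Cox}\le\delta$ form a convex set. We use (2) to define the score for discontinuous curves as well.

### 3.2 The least favorable imputation

A *deadline rule* is a nondecreasing function $d$ on $[0,\tau)$, possibly depending on $X$, with $d(u)\in[u,\tau]\cup\{\infty\}$. It specifies the following imputation.

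**Step LF-1.** For a subject who drops out at $u$, draw $T^*$ from the adjusted model with multiplier $\kappa$.

**Step LF-2.** Impute the event time $T^*\wedge d(u)$.

Write
$$K(t)=\int_0^te^{\kappa\Lambda}dQ,\qquad p(u,t)=e^{-\kappa\Lambda(t)}\{K(t)-K(u)\},\qquad c_d(t)=\sup\{u:d(u)\le t\},$$
with $\sup\emptyset=0$. The imputation produces the curve $p_d(t)=p\{c_d(t),t\}$. Let $\mu(d)$ and $\Psi(d)$ be its estimand and its score (2).

For $\eta>0$, let $d_\eta(u)$ be the largest maximizer over $s\in[u,\tau]\cup\{\infty\}$ of
$$B_\eta(u,s)=\int_{[s,\tau]}e^{-\kappa\Lambda(t)}\big[d\psi(t)-\eta\,k\{t,p(u,t)\}\,dH(t)\big],\qquad B_\eta(u,\infty)=0.\tag{3}$$
This criterion weighs the survival lost through a deadline at $s$ against the increase in the score.

**Theorem 2.** *Let Assumption 1 hold, $\delta\ge1/2$ and $0\le\kappa<\delta$.*

*(a) The values of $\mu$ allowed by Assumption 2 form an interval with endpoints $L(\delta)$ and $\mu^\kappa$, and*
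$$L(\delta)=\max_{\eta\ge0}\ \min_d\ \{\mu(d)+\eta\Psi(d)\}.\tag{4}$$

*(b) For $\eta>0$, $d_\eta$ is a deadline rule and attains the inner minimum.*

*(c) If $L(\delta)>\mu^\infty$, the equation $\Psi(d_\eta)=0$ has a solution $\eta>0$, and every solution gives $L(\delta)=\mu(d_\eta)$.*

A deadline rule can create ties, such as an event at the moment of dropout. The proof shows that its value is then approached by completions. When the two treatment groups are constrained separately, the sharp lower bound for $\mu_1-\mu_0$ is $L_1(\delta_1)-\mu_0^{\kappa_0}$. With $\kappa_0=1$, the control group is analyzed under CAR.

**Example 2 (Survival at $\tau$).** Events placed before $\tau$ raise (2) without further lowering $S(\tau)$, so all finite deadlines equal $\tau$. Without covariates, solving (2) for $p(\tau)$ gives
$$L(\delta)=y(\tau)+\frac1\delta\left[\{y(\tau)+\delta p^\kappa(\tau)\}\exp\left\{-\frac{\delta(\delta-\kappa)}{y(\tau)}\int_0^\tau\frac{y\,p^\kappa}{y+\delta p^\kappa}\,d\Lambda\right\}-y(\tau)\right]_+ .$$

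### 3.3 Comparison with a constant multiplier

Define the *equivalent multiplier* $\delta^{\rm eq}\in[\delta,\infty]$ by $\mu^{\delta^{\rm eq}}=L(\delta)$. The usual analysis must be run at $\delta^{\rm eq}$ to cover all laws that satisfy Assumption 2.

**Theorem 3.** *Let Assumption 1 hold, $\delta\ge1/2$ and $0\le\kappa<\delta$.*

*(a) Put $\pi=y/(y+\delta p^\delta)$. Then $\delta^{\rm eq}=\delta$ if and only if there is a constant $\eta>0$ such that, for almost every $X$ and $t$,*
$$\omega(t)=\eta\,\pi(t)\{1+(\delta-1)\pi(t)\}\{\lambda(t)+\gamma(t)\},\qquad\omega_\tau=\eta\,\pi(\tau).\tag{5}$$
*In particular, $\delta^{\rm eq}>\delta$ for survival at $\tau$ and for every weighted RMST.*

*(b) Suppose that there are no covariates and the cumulative hazards are $\epsilon\Lambda^\circ$ and $\epsilon\Gamma^\circ$. As $\epsilon\to0$,*
$$\frac{\delta^{\rm eq}-\kappa}{\delta-\kappa}\to\frac{\psi([0,\tau])\int_0^\tau\Gamma^\circ d\Lambda^\circ}{\int_0^\tau\psi([t,\tau])\,\Gamma^\circ(t)\,d\Lambda^\circ(t)} .$$
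*The limit is $1$ for survival at $\tau$. It is $r+2$ for the RMST when the dropout hazard is constant and $\Lambda^\circ(t)=t^r$, $r\ge1$.*

*(c) Consider the RMST without covariates, with $\kappa=1$, constant $\lambda$ and nonincreasing $\gamma$. If $\delta\gamma(0)(e^{\lambda\tau}-1)\le\lambda$, then*
$$\delta^{\rm eq}-1\le3(\delta-1),\qquad\text{that is,}\qquad L(\delta)\ge\mu^{3\delta-2}.$$
*The factor $3$ cannot be reduced.*

**Remark 1.** Without covariates, (5) always defines an estimand, which combines a weighted RMST with survival at $\tau$. Up to scale, it is the only estimand in our class for which the usual analysis at $\delta$ needs no proportionality. Its weights depend on $\delta$ and the observed law.

**Remark 2.** When events are infrequent, the condition in (c) is roughly $\delta\gamma(0)\tau\le1$. The factor 3 has a simple source. With constant, small hazards, a constant multiplier places the extra events at mean time $2\tau/3$, so each costs $\tau/3$ on average. The same number of events among the earliest dropouts costs almost $\tau$ each and gives nearly the same Cox coefficient.

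## 4 Wild Bootstrap Inference for the Bound

### 4.1 A linear representation

Let $O_1,\ldots,O_n$ be independent copies of $O$, and suppose that $X$ takes finitely many values. Write $Y(t)=\mathbf 1(U\ge t)$, $N(t)=I\,\mathbf 1(U\le t)$, and $\mathbb P_n$ for the sample mean. Within each stratum, let $\hat y$ and $\hat H$ be the empirical versions of $y$ and $H$, and let $\hat\Lambda$ be the Nelson–Aalen estimator. Let $\hat p_d(t)$ be the stratum mean of
$$R\,\mathbf 1\{U\le t<d(U)\}\,e^{-\kappa\{\hat\Lambda(t)-\hat\Lambda(U)\}}.$$
This averages Steps LF-1 and LF-2 exactly, so there is no imputation noise. With $\hat\varphi$ computed from $\hat y$, put
$$\hat\mu(d)=\mathbb P_n\int(\hat y+\hat p_d)\,d\psi,\qquad\hat\Psi(d)=\mathbb P_n[\hat\varphi\{U,\hat p_d(U)\}-I],$$
$$\hat L=\sup_{\eta\ge0}\ \inf_d\ \{\hat\mu(d)+\eta\hat\Psi(d)\}.\tag{6}$$
The outer problem is concave and one-dimensional. The inner problem splits into one search per dropout, as in (3), with $k$ replaced by a difference quotient of $-\hat\varphi$. No smoothing is needed.

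Let $\eta^*$ solve $\Psi(d_\eta)=0$, and write $d^*=d_{\eta^*}$, $c^*=c_{d^*}$ and $p^*=p_{d^*}$. Using the curves of the subject's own stratum, define
$$f_{u,t}=R\,\mathbf 1(u<U\le t)\,e^{-\kappa\{\Lambda(t)-\Lambda(U)\}}-\kappa e^{-\kappa\Lambda(t)}\int_u^t\frac{K(s)-K(u)}{y(s)}\{dN(s)-Y(s)\,d\Lambda(s)\},$$
and let $\xi=\xi^{(1)}+\eta^*\xi^{(2)}$, where
$$\xi^{(1)}=\int\{Y(t)+f_{c^*(t),t}\}\,d\psi(t)-L(\delta),$$
$$\xi^{(2)}=\varphi\{U,p^*(U)\}-I+\int k\{t,p^*(t)\}\Big\{\frac{p^*(t)}{y(t)}Y(t)-f_{c^*(t),t}\Big\}dH(t).$$
The first term is the influence function for a known deadline rule. The second accounts for estimating the constraint.

**Theorem 4.** *Let Assumption 1 hold, $\delta\ge1/2$, $0\le\kappa<\delta$ and $L(\delta)>\mu^\infty$. Suppose that $\mu$ is a weighted RMST with finitely many strata, or survival at $\tau$ with one stratum. Then $\eta^*$ is unique and*
$$n^{1/2}\{\hat L-L(\delta)\}=n^{-1/2}\sum_{i=1}^n\xi_i+o_p(1)\to\mathcal N(0,V)$$
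*in distribution, where $V=\mathbb E\xi^2<\infty$.*

### 4.2 Wild bootstrap

The representation allows a wild bootstrap (Wu, 1986) that does not repeat the optimization.

**Step WB-1.** Let $\hat\eta$ attain the supremum in (6), and let $\hat d$ come within $1/n$ of the infimum at $\hat\eta$. Compute $\hat\xi_i$ by substituting these and the estimated curves in $\xi_i$.

**Step WB-2.** Draw independent standard normal $z_i$ and form $W^*=n^{-1}\sum_i z_i\hat\xi_i$.

**Step WB-3.** Repeat Step WB-2 and use the replicates to approximate the law of $\hat L-L(\delta)$.

**Theorem 5.** *Under the conditions of Theorem 4, $n\,{\rm var}(W^*\mid O_{1:n})=\mathbb P_n\hat\xi^2\to V$ in probability. If $V>0$, then in probability*
$$\sup_r\big|\mathbb P(W^*\le r\mid O_{1:n})-\mathbb P\{\hat L-L(\delta)\le r\}\big|\to0 .$$

## 5 An illustration

For the combination therapy group of the ACTG175 trial, Yang et al. (2020) report a 24-month RMST of 23.04 under CAR and 22.90 with multiplier 5. By their wild bootstrap, the treatment effect is still just significant at that multiplier. We consider a stylized population with similar values. It has no covariates and constant hazards, with $\tau=24$, $\lambda\tau=0.08$ and $\gamma\tau=0.12$. This is a population calculation and not a reanalysis of the trial.

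We take $\kappa=1$. For $1<\delta\le3$, the least favorable rule assigns an immediate event to subjects who drop out before a cutoff $c$ and imputes the others under CAR (Section S6). Table 1 shows the average hazard ratio at which the sharp bound equals the RMST under each constant multiplier.

**Table 1.** Constant multipliers and matching average hazard ratios.

| Multiplier $b$ | RMST $\mu^b$ | $\delta$ with $L(\delta)=\mu^b$ | Guarantee $(b+2)/3$ | Cutoff $c$ (months) |
|---|---|---|---|---|
| 1 (CAR) | 23.07 | 1 | 1 | 0 |
| 2 | 23.03 | 1.39 | 1.33 | 0.30 |
| 3 | 23.00 | 1.82 | 1.67 | 0.59 |
| 4 | 22.97 | 2.28 | 2.00 | 0.88 |
| 5 | 22.94 | 2.77 | 2.33 | 1.16 |

The loss that requires a fivefold hazard under proportionality can occur when a tracing study would report a hazard ratio of 2.8. The guarantee from Theorem 3(c) is fairly close to the exact value.

## 6 Concluding Remarks

A tipping point from the $\delta$-adjusted model is a statement about hazard ratios that are bounded at all times. Comparing it with a Cox coefficient from traced dropouts can overstate the robustness of an RMST analysis. SAHR puts the two on the same scale.

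Several restrictions remain. Our average hazard ratio adjusts for covariates by stratification. An unstratified regression defines a different average, to which identity (2) does not apply. Theorems 1, 2 and 3(a) allow arbitrary covariates, but the inference requires finitely many strata and is pointwise in $\delta$. We have not determined the bounds for $\delta<1/2$, where $\varphi$ is not convex, or the weakest condition for the factor 3. Control-based models are also left open.

---

# Supporting Information

Section S1 sets up notation. Sections S2–S5 prove the theorems, and Section S6 gives the calculations for Table 1.

## S1 Preliminary

Under Assumption 1, $y$ is bounded away from zero, $K$ is bounded, continuous and strictly increasing, and $\psi\ll H$. The function $\varphi$ and its first two derivatives in $(y,p)$ are bounded on the ranges that occur. All these bounds are uniform in $X$.

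For fixed $X$, let $\mathcal M$ be the convex set of nondecreasing functions $M$ on $[0,\tau]$ with $0\le M\le K$. Put
$$p_M=e^{-\kappa\Lambda}(K-M).$$
For a measurable family of such functions indexed by $X$, write $\mu[M]$ and $\Psi[M]$ for the estimand and the score (2) at $p_M$. A deadline rule corresponds to $M_d=K\circ c_d\in\mathcal M$, and $M=0$ gives $p^\kappa$. For fixed $X$ and $\eta>0$, define
$$G_\eta(M)=\int p_M\,d\psi+\eta\int\varphi(t,p_M)\,dH .$$
Then $\mu[M]+\eta\Psi[M]$ equals $\mathbb E\,G_\eta(M)$ plus a term free of $M$.

## S2 Proof of Theorem 1

The calculation holds for any absolutely continuous $p\ge0$ with $p(0)=0$ and $F=Q-p$. Differentiating $\log\pi=\log y-\log(y+\delta p)$ gives
$$y\,d\log\pi=(1-\pi)\,dy-\delta\pi\,(dQ-dF).$$
On $[0,\tau)$ we have $dH=-dy=y\,d\Lambda+dQ$. Hence
$$\delta\{\pi\,dF-(1-\pi)y\,d\Lambda\}=y\,d\log\pi+\{1+(\delta-1)\pi\}\,dH-\delta y\,d\Lambda .$$
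Because $\pi(0)=1$, integration by parts gives
$$\int_0^\tau y\,d\log\pi=y(\tau)\log\pi(\tau)+\int_{[0,\tau)}\log\pi\,dH=\int_{[0,\tau]}\log\pi\,dH.$$
Also $\mathbb E\int_0^\tau y\,d\Lambda=\mathbb P(I=1)$. This proves (2).

Since $\partial\pi/\partial p=-\delta\pi^2/y$, we obtain the stated formula for $k$, and $k>0$ because $0<\pi\le1$. Moreover,
$$\frac{\partial^2\varphi}{\partial p^2}=\frac{\delta\pi^2}{y^2}\{1+2\cdot\mathbf 1(t<\tau)(\delta-1)\pi\},$$
which is positive for $p>0$ when $\delta\ge1/2$. ∎

## S3 Proof of Theorem 2

### S3.1 Reduction to monotone functions

For a completion, set $M=K-e^{\kappa\Lambda}p$. Then $M(0)=0$, $M\le K$ and $dM=e^{\kappa\Lambda}(dF-\kappa p\,d\Lambda)$. So Assumption 2 holds exactly when $M\in\mathcal M$ and $\Psi[M]\le0$. By Section S2, every absolutely continuous $M\in\mathcal M$ satisfies
$$\Psi[M]=\mathbb E\int_0^\tau\pi\{e^{-\kappa\Lambda}dM-(\delta-\kappa)p_M\,d\Lambda\}.\tag{S1}$$
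In particular, $\Psi[0]<0$. We claim that
$$L(\delta)=\inf\{\mu[M]:M\in\mathcal M,\ \Psi[M]\le0\}.\tag{S2}$$

It remains to show that each feasible $M$ can be approximated by completions. Fix $a\in(0,1)$. Let $\tilde M_j$ interpolate $M$ linearly on the grid $0,\tau/j,\ldots,\tau$, and put $M_j=a(K\wedge\tilde M_j)$. Then $M_j\in\mathcal M$ is absolutely continuous. It converges to $aM$ at $\tau$ and at each continuity point of $M$, hence $H$-almost everywhere. Bounded convergence and convexity give
$$\mu[M_j]\to\mu[aM],\qquad\Psi[M_j]\to\Psi[aM]\le(1-a)\Psi[0]<0 .$$

To realize $M_j$, give every dropout the hazard $\kappa\lambda+g$, where $g=M_j'/D$ and $D=K-M_j$. Since $D\ge(1-a)K$, the function $g$ is integrable on $[s,\tau]$ for each $s>0$. From $dD=dK-Dg\,dt$,
$$D(t)=D(s)e^{-\int_s^tg}+\int_s^te^{-\int_u^tg}\,dK(u).$$
Letting $s\downarrow0$ shows that this completion has $p=e^{-\kappa\Lambda}D=p_{M_j}$. Thus $L(\delta)\le\mu[aM]$, and letting $a\uparrow1$ proves (S2).

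The largest value of $\mu$ is $\mu[0]=\mu^\kappa$. By Theorem 1, Assumption 2 is preserved under mixing of completions, so the attainable values form an interval.

### S3.2 Minimizing the Lagrangian

Fix $X$ and $\eta>0$. The derivative of $\varphi\{t,e^{-\kappa\Lambda}(K-m)\}$ in $m$ is $e^{-\kappa\Lambda}k$. Integrating over $0<m<M(t)$, substituting $m=K(u)$ and using Fubini's theorem gives
$$G_\eta(0)-G_\eta(M)=\int_0^\tau\left(\int_{\{t:M(t)>K(u)\}}e^{-\kappa\Lambda(t)}\big[d\psi-\eta k\{t,p(u,t)\}\,dH\big]\right)dK(u).\tag{S3}$$
The set $\{t:M(t)>K(u)\}$ is empty or is a subinterval of $(u,\tau]$ containing $\tau$. Neither $\psi$ nor $H$ has an atom before $\tau$. The inner integral therefore equals $B_\eta(u,s)$ for some admissible $s$, and is at most $B_\eta\{u,d_\eta(u)\}$. The largest maximizer exists and is measurable because $B_\eta$ is continuous in $s\in[u,\tau]$ and measurable in $(u,X)$.

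We next show that $d_\eta$ is nondecreasing. Suppose that $u<u'$ but $s'=d_\eta(u')<s=d_\eta(u)$. Both values are admissible for both $u$ and $u'$. Convexity of $\varphi$ gives $k\{t,p(u,t)\}\le k\{t,p(u',t)\}$ for $t\ge u'$. Hence
$$B_\eta(u,s')-B_\eta(u,s)\ge B_\eta(u',s')-B_\eta(u',s)>0,$$
where the last inequality holds because $s'$ is the largest maximizer for $u'$. This contradicts the choice of $s$.

Now take $M_\eta=M_{d_\eta}$. For each $t$, the conditions $M_\eta(t)>K(u)$ and $d_\eta(u)\le t$ agree except possibly at one $u$. So (S3) equals $\int B_\eta\{u,d_\eta(u)\}\,dK(u)$ at $M_\eta$, and $M_\eta$ minimizes $G_\eta$ over all of $\mathcal M$. This proves (b).

By strict convexity, the minimizer is unique $H$-almost everywhere. By Helly's theorem, every sequence in $\mathcal M$ has a subsequence converging pointwise to a member of $\mathcal M$. Bounded convergence then yields
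$$G_\eta(M_j)\to G_\eta(M_\eta)\quad\Longrightarrow\quad M_j\to M_\eta\ \text{in }L^1(H).\tag{S4}$$
Convexity also shows that $M$ minimizes $G_\eta$ if and only if
$$\int(\tilde M-M)\,d\nu\ge0\ \text{ for all }\tilde M\in\mathcal M,\qquad d\nu=e^{-\kappa\Lambda}\{\eta k(t,p_M)\,dH-d\psi\}.\tag{S5}$$

### S3.3 Choice of the multiplier

The map $\eta\mapsto G_\eta(M)$ is Lipschitz uniformly in $M$. So (S4) and bounded convergence over $X$ show that $\eta\mapsto\Psi[M_\eta]$ is continuous on $(0,\infty)$. Comparing $M_\eta$ with $M=0$ gives $\Psi[M_\eta]\le\Psi[0]+O(1/\eta)$, which is negative for large $\eta$. Comparing it with $M=K$ gives $\mu[M_\eta]\le\mu^\infty+O(\eta)$.

If $L(\delta)>\mu^\infty$, the last inequality and (S2) force $\Psi[M_\eta]>0$ for small $\eta$. Hence $\Psi[M_\eta]=0$ has a solution. For any solution and any feasible $M$,
$$\mu[M]\ge\mu[M]+\eta\Psi[M]\ge\mu[M_\eta].$$
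Together with (S2), this proves (c).

Finally, let $\ell(\eta)$ be the inner minimum in (4). By (S2) and Section S3.2, $\ell(\eta)\le L(\delta)$. Equality holds at the solution just found if $L(\delta)>\mu^\infty$. Otherwise it holds at $\eta=0$, since $\ell(0)=\mu^\infty$. This completes (a). ∎

## S4 Proof of Theorem 3

The adjusted model with multiplier $b>\kappa$ corresponds to $M^b\in\mathcal M$ with $dM^b=(b-\kappa)e^{\kappa\Lambda}p^b\,d\Lambda$. Also $\Psi[M^\delta]=0$.

**Part (a).** Condition (5) says that the measure $\nu$ in (S5) vanishes at $M^\delta$. If it holds, $M^\delta$ minimizes $G_\eta$, and the argument of Section S3.3 gives $L(\delta)=\mu^\delta$.

Conversely, suppose that $L(\delta)=\mu^\delta$. Since $\mu^\delta>\mu^\infty$, there is $\eta>0$ with $\ell(\eta)=\mu^\delta$. Then $M^\delta$ minimizes $G_\eta$ for almost every $X$. Fix $0<s_1<s_2\le\tau$. On $[s_1,\tau]$, $K-M^\delta$ is bounded away from zero. Therefore
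$$M^\delta(t)+\epsilon\int_0^t\mathbf 1(s_1\le s\le s_2)\,dM^\delta(s)$$
belongs to $\mathcal M$ for small $\epsilon$ of either sign. By (S5), $\int_{s_1}^{s_2}\nu([s,\tau])\,dM^\delta(s)=0$. The function $M^\delta$ is strictly increasing and $s\mapsto\nu([s,\tau])$ is continuous, so $\nu=0$. This is (5). Both right-hand sides in (5) are positive, which excludes $\omega=0$ and $\omega_\tau=0$.

**Part (b).** Uniformly in $t$ and $M$, we have $K=\epsilon\Gamma^\circ\{1+O(\epsilon)\}$, $e^{\kappa\Lambda}=1+O(\epsilon)$ and $\pi=1+O(\epsilon)$. Put $m_\epsilon=\epsilon^2(\delta-\kappa)\int_0^\tau\Gamma^\circ d\Lambda^\circ$. For absolutely continuous $M$, (S1) gives
$$\Psi[M]=M(\tau)\{1+O(\epsilon)\}-m_\epsilon\{1+O(\epsilon)\}.$$
Every completion satisfying Assumption 2 therefore has
$$\mu^\kappa-\mu=\int e^{-\kappa\Lambda}M\,d\psi\le\psi([0,\tau])\,m_\epsilon\{1+O(\epsilon)\}.$$
Conversely, fix $a\in(0,1)$. The function $M=K\wedge(am_\epsilon)$ is feasible in (S2) for small $\epsilon$, and $M(t)/m_\epsilon\to a$ for every $t>0$. Hence
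$$\mu^\kappa-L(\delta)\sim\psi([0,\tau])\,m_\epsilon .$$
For fixed $b>\kappa$, the formula for $dM^b$ gives
$$\mu^\kappa-\mu^b\sim\epsilon^2(b-\kappa)\int_0^\tau\psi([t,\tau])\,\Gamma^\circ(t)\,d\Lambda^\circ(t).$$
The stated limit follows because $\mu^b$ is decreasing in $b$. For survival at $\tau$, $\psi([t,\tau])=1$. In the RMST example, the limit is $\int_0^1v^r\,dv\big/\int_0^1(1-v)v^r\,dv=r+2$.

**Part (c).** Let $h(t)=\{1-e^{-\lambda(\tau-t)}\}/\lambda$. For a completion, put $dE=dF-\lambda p\,dt$ and $A=\int_0^\tau p\,dt$. Write $A_b$ for the value of $A$ under multiplier $b$. Since $p^1(t)-p(t)=\int_0^te^{-\lambda(t-s)}dE(s)$,
$$A_1-A=\int_0^\tau h\,dE.\tag{S6}$$

Under Assumption 2, $dE\ge0$, so $p\le p^1=y(e^\Gamma-1)$. As $\delta>1$,
$$1/\pi\le1+\delta(e^\Gamma-1)\le e^{\delta\Gamma}\le e^{\delta\gamma(0)t}.$$
The condition in (c) then gives
$$\frac{h(t)}{h(0)}=1-\frac{e^{\lambda t}-1}{e^{\lambda\tau}-1}\le\exp\Big(-\frac{\lambda t}{e^{\lambda\tau}-1}\Big)\le e^{-\delta\gamma(0)t}\le\pi(t).$$
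By (1), $\Psi_\delta\le0$ means $\int\pi\,dE\le(\delta-1)\lambda\int\pi p\,dt$. Put $\theta=h(0)(\delta-1)\lambda$. Then (S6) yields $A_1-A\le\theta A$, that is, $A\ge A_1/(1+\theta)$.

Now take $b=3\delta-2$. The density $q=\gamma y$ of $Q$ is nonincreasing, and hence so is
$$p^b(t)/t=\int_0^1e^{-b\lambda t(1-v)}q(tv)\,dv.$$
Chebyshev's association inequality under the density $2t/\tau^2$ gives $\int_0^\tau(1-t/\tau)p^b\,dt\ge A_b/3$. Concavity of $h$ gives $h(t)\ge h(0)(1-t/\tau)$. Therefore, by (S6),
$$A_1-A_b=3(\delta-1)\lambda\int_0^\tau hp^b\,dt\ge\theta A_b .$$
Thus $A_b\le A_1/(1+\theta)\le A$, which proves $L(\delta)\ge\mu^{3\delta-2}$. The condition in (c) holds for small $\epsilon$ in part (b) with $r=1$, so the factor 3 is optimal. ∎

## S5 Proofs of Theorems 4 and 5

We follow the saddle-point approach to optimal values (Shapiro, 1991), and verify the required uniqueness and equicontinuity directly. We use two standard facts.

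**(F1)** Functions on an interval whose supremum norm and total variation are bounded by a constant form a Donsker class for every law. For random $g_n$ in this class, $\int g_n^2\,dH\to0$ in probability implies $\int g_n\,d(\hat H-H)=o_p(n^{-1/2})$ (van der Vaart, 1998, Example 19.11 and Lemma 19.24).

**(F2)** The map $(g_1,g_2)\mapsto\int_0^\cdot g_1\,dg_2$ is Hadamard differentiable in the supremum norm at pairs of bounded variation, when the integrators have uniformly bounded variation. If $y(\tau)>0$, the Nelson–Aalen estimator is asymptotically linear uniformly on $[0,\tau]$, with influence function $\int_0^t(dN-Y\,d\Lambda)/y$ (van der Vaart and Wellner, 1996, Lemma 3.9.17 and Example 3.9.19).

In each stratum, multiply $y,Q,K,M,p,H$ by the stratum probability, and their estimators by the sample proportion. This leaves $\Lambda$, $\pi$, $\varphi$ and $k\,dH$ unchanged, and makes $\hat y,\hat Q,\hat H$ ordinary sample means. Averages over $X$ become finite sums. We suppress these sums and the stratum indicators, and use outer probability where needed. Write $M^*=M_{d^*}$ and $L=L(\delta)$.

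### S5.1 Uniqueness of the multiplier

Let $\eta$ be any maximizer of $\ell$. Then $\eta>0$, because $\ell(0)=\mu^\infty<L$. Since $\mu[M^*]+\eta\Psi[M^*]=L=\ell(\eta)$, condition (S5) holds at $M^*$ with this $\eta$ in every stratum.

As $\Psi[M^*]=0>\Psi[0]$, some stratum has $m=M^*(\tau)>0$. In that stratum let $J=\{t:M^*(t)=m\}$, an interval containing $\tau$. Take $\tilde M=M^*\wedge(m-\epsilon)$ in (S5), divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\nu(J)\le0$.

We also have $m<K(\tau)$. For a weighted RMST, equality would give $J=\{\tau\}$ and $\nu(J)>0$, a contradiction. For survival at $\tau$ with one stratum, equality would give $L=\mu^\infty$.

Next take $\tilde M=K\wedge(M^*+\epsilon\mathbf 1_J)$. On $J$ we have $K>m$, except possibly at one point before $\tau$. Letting $\epsilon\downarrow0$ gives $\nu(J)\ge0$. Hence $\nu(J)=0$, or
$$\eta=\int_Je^{-\kappa\Lambda}d\psi\Big/\int_Je^{-\kappa\Lambda}k(t,p^*)\,dH .$$
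The denominator is positive because $\tau\in J$. So $\ell$ has the unique maximizer $\eta^*$. Every solution of $\Psi(d_\eta)=0$ maximizes $\ell$, so that solution is unique too.

### S5.2 Expansion along random rules

Let $\hat K=\int_0^\cdot e^{\kappa\hat\Lambda}d\hat Q$ and $\hat p(u,t)=e^{-\kappa\hat\Lambda(t)}\{\hat K(t)-\hat K(u)\}$. By (F2) and the delta method,
$$Z_n(u,t)=n^{1/2}\{\hat p(u,t)-p(u,t)\}=n^{1/2}(\mathbb P_n-\mathbb P)f_{u,t}+o_p(1)$$
uniformly over $0\le u\le t\le\tau$, and $Z_n$ converges weakly to a process with continuous paths. Dropout times are almost surely distinct, so
$$\hat p_d(t)-p_d(t)=n^{-1/2}Z_n\{c_d(t),t\}+O_p(n^{-1})\tag{S7}$$
uniformly in $d$ and $t$.

Put $g_d(t)=\varphi\{t,p_d(t)\}$ and $\hat g_d(t)=\hat\varphi\{t,\hat p_d(t)\}$. Both $p_d$ and $\hat p_d$ are a bounded monotone function times a difference of two such functions. So, with probability tending to one, all $g_d$ and $\hat g_d$ lie in one class as in (F1). Also $\sup_{d,t}|\hat g_d-g_d|=O_p(n^{-1/2})$. Write
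$$\hat\Psi(d)-\Psi(d)=\int g_d\,d(\hat H-H)-(\mathbb P_n-\mathbb P)I+\int(\hat g_d-g_d)\,dH+\int(\hat g_d-g_d)\,d(\hat H-H).$$
The last term is $o_p(n^{-1/2})$ uniformly in $d$ by (F1). Since $\partial\varphi/\partial y=kp/y$, Taylor's theorem gives, uniformly,
$$\hat g_d-g_d=k(t,p_d)\Big\{\frac{p_d}{y}(\hat y-y)-(\hat p_d-p_d)\Big\}+O_p(n^{-1}).$$
In particular,
$$\sup_d\{|\hat\mu(d)-\mu(d)|+|\hat\Psi(d)-\Psi(d)|\}=O_p(n^{-1/2}).\tag{S8}$$

Now let $d_n$ be random rules with $M_{d_n}\to M^*$ in $L^1(H)$ in probability. As $K$ has a continuous inverse, $c_{d_n}\to c^*$ in $H$-measure, and hence in $\psi$-measure. The process $Z_n$ is bounded in probability and asymptotically equicontinuous. We may therefore replace $c_{d_n}$ by $c^*$, and $p_{d_n}$ by $p^*$, in the linear terms integrated against $\psi$ and $H$. By (F1), we may also replace $g_{d_n}$ by $g_{d^*}$ in the integral against $\hat H-H$. Each replacement costs $o_p(n^{-1/2})$. Collecting terms,
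$$\hat\mu(d_n)-\mu(d_n)=\mathbb P_n\xi^{(1)}+o_p(n^{-1/2}),\qquad\hat\Psi(d_n)-\Psi(d_n)=\mathbb P_n\xi^{(2)}+o_p(n^{-1/2}).\tag{S9}$$
Here both $\xi^{(j)}$ have mean zero, because $\mathbb Pf_{u,t}=p(u,t)$, $\mu(d^*)=L$ and $\Psi(d^*)=0$.

### S5.3 Proof of Theorem 4

Let $\hat\ell(\eta)$ be the inner infimum in (6). It is concave, and by (S8) it converges to $\ell$ uniformly on compact sets. By Section S5.1, a maximizer $\hat\eta$ exists with probability tending to one, and $\hat\eta\to\eta^*$ in probability. Applying (S9) with $d_n=d^*$,
$$\hat L\le\hat\mu(d^*)+\hat\eta\hat\Psi(d^*)=L+\mathbb P_n\xi+o_p(n^{-1/2}).$$

For the reverse inequality, let $d_n$ come within $1/n$ of the infimum defining $\hat\ell(\eta^*)$. By (S8), $\mu(d_n)+\eta^*\Psi(d_n)\to L$ in probability. By (S4), $M_{d_n}\to M^*$ in $L^1(H)$ in probability. Hence (S9) gives
$$\hat L\ge\hat\ell(\eta^*)=\mu(d_n)+\eta^*\Psi(d_n)+\mathbb P_n\xi+o_p(n^{-1/2})\ge L+\mathbb P_n\xi+o_p(n^{-1/2}).$$
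The variable $\xi$ is bounded, so the central limit theorem completes the proof. ∎

### S5.4 Proof of Theorem 5

Since $\hat\eta\to\eta^*$, (S8) and (S4) show that $e_n=|M_{\hat d}-M^*|$ has integral $o_p(1)$ against $H$, and hence against $\psi$. By (F1), the same holds against $\hat H$.

In $f_{u,t}$, the second term is Lipschitz in $K(u)$. When $u$ changes, the first term changes only for dropouts between its two values, and $dQ\le dK$. Uniform consistency of the estimated curves therefore gives, for a constant $C_0$,
$$\mathbb P_n|\hat f_{c_{\hat d}(t),t}-f_{c^*(t),t}|+|\hat p_{\hat d}(t)-p^*(t)|\le C_0\,e_n(t)+o_p(1)$$
uniformly in $t$. The integrand in $\xi^{(2)}$ has total variation bounded uniformly in $O$, so replacing $H$ by $\hat H$ changes its integral by $o_p(1)$ uniformly. It follows that $\mathbb P_n|\hat\xi-\xi|=o_p(1)$.

With probability tending to one, all $\hat\xi_i$ and $\xi_i$ are bounded by a constant. Thus $\mathbb P_n\hat\xi^2\to V$. Given the data, $n^{1/2}W^*$ is exactly $\mathcal N(0,\mathbb P_n\hat\xi^2)$. When $V>0$, Theorem 4 and Pólya's theorem give the uniform statement. ∎

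## S6 Calculations for Section 5

Consider the rule $d(u)=u$ for $u<c$ and $d(u)=\infty$ otherwise. It has $p=0$ before $c$ and $p=yw$ after $c$, where $w(t)=e^{\gamma(t-c)}-1$. By (S1) and (S6), its score vanishes and its RMST equals $\mu^b$ when
$$Q(c)=(\delta-1)\lambda\int_c^\tau\frac{yw}{1+\delta w}\,dt,\qquad\mu^1-\mu^b=\int_0^ch\,dQ .$$
Table 1 solves these two equations numerically.

To verify that the rule is least favorable, choose $\eta>0$ so that $\nu([c,\tau])=0$ in (S5). The atom of $H$ at $\tau$ gives $\eta\le\tau e^{\lambda\tau}/\pi(\tau)$. On $[0,\tau)$, the density of $\nu$ is at most $e^{-\lambda t}\{\eta\delta(\lambda+\gamma)-1\}$. This is negative for $1<\delta\le3$, because
$$\delta(\lambda+\gamma)\tau\,e^{\lambda\tau}\{1+\delta(e^{\gamma\tau}-1)\}<0.9 .$$
So $\nu([s,\tau])$ increases in $s$ and changes sign at $c$. For each $u$, the rule therefore minimizes $\nu([s,\tau])$ over $s\in[u,\tau]\cup\{\infty\}$, where the value at $\infty$ is zero. By the level-set decomposition used in (S3), $M_d$ minimizes $\int M\,d\nu$ over $\mathcal M$. This is condition (S5). Since the score of the rule is zero, its RMST equals $L(\delta)$.
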